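# Regression Beyond Realizability Is Governed by the Star Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganju, Aiyer, Sriraman and Sridharan base active learning via regression on a condition about the surrogate risk minimizer of every sub-population. We ask for which hypothesis classes $\mathcal H$ a convex score class can be chosen so that this condition holds automatically, at every level of Massart noise, whenever the Bayes classifier lies in $\mathcal H$. For binary labels, a learnable such class exists if and only if $\mathcal H$ has finite star number. The fat-shattering dimension of our construction is polynomial in the star number at each fixed scale, and no construction achieves a linear bound in general. We also determine when the value function disagreement coefficient can be kept finite. Finally, for any number of labels, the score class can induce exactly $\mathcal H$ if and only if $\mathcal H$ is closed under plurality vote.

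## 1 Introduction

We study how much must be assumed about a classification problem before it can be solved by regression. The learner minimizes a convex surrogate loss over a convex class $\mathcal F$ of score functions and predicts the label with the highest score. An active learner does this repeatedly, on regions of its own choosing.

The classical guarantees need realizability: $\mathcal F$ must contain the true conditional probabilities, up to a link function [BJM06, HY19, ZN22]. Ganju et al. [GASS25] showed that less is enough. They require that on every region $Q$, the best function in $\mathcal F$ for $Q$ favor the Bayes label with some confidence.

This condition ties $\mathcal F$ to the unknown noise on all regions at once, so it is hard to tell when it holds. Learners that work with the 0–1 loss need only a noise margin and the assumption that the Bayes classifier lies in a known class $\mathcal H$. We therefore ask: *given $\mathcal H$, can $\mathcal F$ be designed so that the condition of [GASS25] follows from these assumptions alone?* We call such an $\mathcal F$ adequate for $\mathcal H$. The class of all functions is adequate, so the issue is how small $\mathcal F$ can be.

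Our main result (Theorem 4.1) is that a binary class has a learnable adequate class exactly when its star number is finite. By [HY15], these are the classes on which active learning achieves distribution-free exponential savings. Thus convex regression is valid, for a suitable $\mathcal F$, wherever such savings exist. Two further theorems characterize when $\mathcal F$ can have a finite disagreement coefficient (Theorem 4.2) and when it can induce no classifiers outside $\mathcal H$ (Theorem 4.3). The three criteria are the same for every loss in the family we consider.

**Related Work:** Convex surrogates are known to fail for noisy halfspaces when the scores are linear [LS10, ABHU15, DGT19]. Those results cover more losses than ours, but they fix the score class. We range over all convex score classes and all hypothesis classes. Zhang and Agarwal [ZA20] showed that changing the score class can restore consistency for noise-free linear classification. The $\mathcal H$-consistency bounds of [AMMZ22] contain a minimizability gap, which need not vanish in our setting. The misspecified guarantees of [ZN22, Zhu26] need misspecification no larger than the target error.

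The closest positive results concern monotone classifiers. Thresholded isotonic regression is optimal among them (see [JMZ22]). Kitagawa, Sakaguchi and Tetenov [KST21] prove consistency when the Bayes classifier lies in $\mathcal H$ and one optimizes over *all* bounded scores with sign in $\mathcal H$, a set that is generally not convex. For the hinge loss they give sufficient conditions on subclasses, which cover monotone scores.

The star number is due to [HY15], and [Han24] identifies it as the VC dimension of disagreement regions. That observation underlies our first lower bound. Other borrowed tools are credited where they appear.

## 2 Preliminaries

**Losses and Score Classes:** Labels lie in $[K]$, and $\eta(x)$ is the vector of conditional label probabilities, an element of the simplex $\Delta^K$. Scores lie in a compact, convex, permutation-invariant set $V$ with $\Delta^K\subseteq V\subseteq\{v:\sum_jv_j=1\}$. As in [GASS25], the loss is $\ell(v,y)=\Phi(v)-v_y$. We assume that $\Phi$ is permutation-invariant, that $\phi=\nabla\Phi$ maps $V$ into $\Delta^K$, and that for some $\beta>0$ and $L\ge1$,
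$$\beta\|v-w\|^2\le\langle\phi(v)-\phi(w),v-w\rangle\le L\|v-w\|^2\qquad(v,w\in V).$$
The squared and logistic losses qualify. Exchanging two coordinates of $v$ gives
$$\beta(v_a-v_b)\le\phi(v)_a-\phi(v)_b\le L(v_a-v_b)\quad\text{whenever }v_a\ge v_b.\tag{1}$$

A *score class* is a nonempty convex set $\mathcal F\subseteq V^{\mathcal X}$ that is closed in the product topology. A label is *top* in $v$ if it maximizes $v$, and $h_f(x)$ is any top label of $f(x)$. We write $\mathcal E_\ell(f,\mathcal F)$ for the excess surrogate risk over $\mathcal F$, and $\mathcal E_{0\text{-}1}(f)$ for the excess classification risk over the Bayes classifier. To avoid measurability questions, distributions have countable support. The lower bounds use only finite supports.

**The Sub-Population Condition:** Let $\mathsf{gap}(v,c)=\max_jv_j-v_c$, and let $\mathsf{margin}(v)$ be the difference between the two largest entries of $v$. Let $f_Q^*$ minimize the surrogate risk over $\mathcal F$ conditionally on $x\in Q$.

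**Assumption 1** ([GASS25, Assumption 2]). *For every $Q$ of positive mass, every label $c$ and almost every $x\in Q$,*
$$\mathsf{gap}(\phi(f^*_Q(x)),c)\ge\psi(\mathsf{gap}(\eta(x),c)).$$

In [GASS25] the inequality is stated on all of $\mathcal X$, but the analysis and the example there use it only on $Q$. Our lower bounds hold under either reading.

**Definition 2.1** (Adequacy). A score class $\mathcal F$ is *adequate* for $\mathcal H\subseteq[K]^{\mathcal X}$ if for each $\gamma\in(0,1]$ there is a nondecreasing $\psi_\gamma$, positive on $(0,1]$, such that Assumption 1 holds with $\psi_\gamma$ for every distribution that has its Bayes classifier in $\mathcal H$ and $\mathsf{margin}(\eta)\ge\gamma$.

It is *weakly adequate* if, for all such distributions of finite support, the risk minimizer has the Bayes label top at each support point, with ties allowed.

**Additional Notation and Definitions:** When $K=2$ the labels are $\pm1$, and we identify $f(x)$ with the difference of its coordinates. Then $V$ becomes an interval $[-B,B]$ and $\Delta^2$ becomes $[-1,1]$. We assume $|\mathcal H|\ge2$.

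**Definition 2.2** (Star Number, [HY15]). Points $x_1,\dots,x_N$ form a *star* with center $h_0\in\mathcal H$ if, for each $i$, some $h_i\in\mathcal H$ differs from $h_0$ at $x_i$ and at no other $x_j$. The star number $s(\mathcal H)$ is the supremum of the sizes of stars. It is at least the VC dimension.

**Definition 2.3** (Fat-Shattering). A finite set $S$ is *$\alpha$-shattered* if there is $z\in\mathbb R^S$ such that for each $\sigma\in\{\pm1\}^S$, some $f\in\mathcal F$ has $\sigma(f-z)\ge\alpha$ on $S$. The supremum of the sizes of such sets is $\mathrm{fat}_\alpha(\mathcal F)$. We call $\mathcal F$ *learnable* if this is finite for all $\alpha>0$, which is equivalent to distribution-free uniform convergence [ABCH97].

**Definition 2.4** (Value Function Disagreement Coefficient, [FRSX20]). $\theta_{\rm val}(\mathcal F,\gamma_0)$ is the supremum, over marginals, $f^*\in\mathcal F$, $\gamma>\gamma_0$ and $\varepsilon>0$, of
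$$1\vee\frac{\gamma^2}{\varepsilon^2}\,\mathbb P\big[\exists f\in\mathcal F:\ |f(x)-f^*(x)|>\gamma,\ \|f-f^*\|_{L_2}\le\varepsilon\big].$$

## 3 Prelude: Lifting the Bayes Label

We first turn adequacy into a closure property that mentions neither the loss nor the distribution. Given a score vector $v$, a label $c$ and a level $\tau\in[0,1]$, let $\lambda$ be the unique solution of
$$\lambda+\tau=v_c+\sum_{j\ne c}\delta_j,\qquad\delta_j=(v_j-\lambda)_+ .$$
The *lift* of $v$ is
$$T_{c,\tau}v=v+\sum_{j\neq c}\delta_j(\mathbf e_c-\mathbf e_j).$$
It caps the other scores at $\lambda$ and sets the score of $c$ to $\lambda+\tau$. This is the Euclidean projection onto the vectors in which $c$ leads by at least $\tau$, so it is continuous. If $v\in\Delta^K$ then $\lambda\ge0$, so the lift stays in $\Delta^K$.

For a classifier $h$, put $(T_{h,\tau}f)(x)=T_{h(x),\tau}f(x)$. When $K=2$,
$$T_{h,\tau}f=h\cdot\max(hf,\tau).$$
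A score class is *lift-closed* for $\mathcal H$ if it takes values in $\Delta^K$ and is closed under $T_{h,\tau}$ for all $h\in\mathcal H$ and $\tau\in\{1,\frac12,\frac14,\dots\}$.

**Proposition 1.** *Let $\mathcal F$ be lift-closed for $\mathcal H$. Then $\mathcal F$ is adequate, with $\psi_\gamma(t)=\beta\gamma t/(2L)$. Moreover, for every distribution with a Bayes classifier in $\mathcal H$, every $f\in\mathcal F$ and every $\gamma\in(0,1]$,*
$$\mathcal E_{0\text{-}1}(f)\le\frac{8KL}{\gamma}\,\mathcal E_\ell(f,\mathcal F)+\frac{KL}{2\beta}\,\gamma\,\mathbb P[\mathsf{margin}(\eta(x))\le\gamma].$$

*Proof.* Let $h\in\mathcal H$ be a Bayes classifier and fix $x$. Write $c=h(x)$, $v=f(x)$, $w=T_{c,\tau}v$, $g_j=\mathsf{gap}(\eta(x),j)$ and $\Delta=\sum_j\delta_j$. Replacing $v$ by $w$ lowers the conditional risk by at least
$$\langle\phi(w)-\eta(x),v-w\rangle+\tfrac\beta2\|v-w\|^2\ \ge\ \sum_{j\ne c}\delta_j(g_j-L\tau)+\tfrac\beta2\Delta^2.\tag{2}$$
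Here we used (1) and the fact that $w_c-w_j=\tau$ whenever $\delta_j>0$.

Suppose $\mathsf{margin}(\eta)\ge\gamma$, and take the dyadic level $\tau\in(\gamma/2L,\gamma/L]$. Since $T_{h,\tau}f_Q^*\in\mathcal F$, inequality (2) forces $\Delta=0$ almost surely on $Q$ when $f=f^*_Q$. So the Bayes label leads by at least $\tau$, and (1) gives adequacy.

For the second claim, take the dyadic level $\tau\in(\gamma/4L,\gamma/2L]$ and put $k=h_f(x)$. If $k\ne c$, then $\delta_k$ is the largest of the $\delta_j$. Hence $\lambda+\tau\le v_k+(K-1)\delta_k\le\lambda+K\delta_k$, that is, $\delta_k\ge\tau/K$. If $k=c$, then $g_k=0$.

Where the margin exceeds $\gamma$, (2) is therefore at least $\tau g_k/(2K)$. Elsewhere it is at least
$$\frac{\tau g_k}K-L\tau\Delta+\frac\beta2\Delta^2\ge\frac{\tau g_k}K-\frac{L^2\tau^2}{2\beta}.$$
The expected decrease is at most $\mathcal E_\ell(f,\mathcal F)$, and $\mathbb E g_k=\mathcal E_{0\text{-}1}(f)$. Rearranging finishes the proof. ∎

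Up to factors depending on $K$ and the loss, this is the bound obtained under realizability. A converse holds at level zero. Call $P_h=T_{h,0}$ *pooling*: it averages the score of $h(x)$ with the highest scores until they tie. When $K=2$, it sets $f$ to zero wherever $f$ disagrees with $h$.

**Lemma 1.** *If $\mathcal F$ is weakly adequate for $\mathcal H$, then $\mathcal F|_S$ is closed under $P_h$ for every finite $S$ and every $h\in\mathcal H$.*

The proof adapts a Hilbert-space invariance argument (see [Bar96]).

*Proof.* Let $f\in\mathcal F|_S$ and $g=P_hf$. Averaging coordinates preserves $V$, so $g\in V^S$. Take the uniform marginal on $S$ and $\eta_t(x)=(1-t)\phi(g(x))+t\mathbf e_{h(x)}$. For $t>0$ the Bayes classifier is $h$ and the margin is at least $t$. By compactness, letting $t\to0$ yields a minimizer $f'$ for $\eta_0$ in which $h$ is top on $S$. Its optimality gives
$$\sum_{x\in S}\langle\phi(f')-\phi(g),f-f'\rangle\ge0.$$
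At each point, with $c=h(x)$,
$$\langle\phi(f')-\phi(g),g-f\rangle=\sum_{j\ne c}\delta_j\big(\phi(f')_c-\phi(f')_j\big)\ge0,$$
because $g$ ties $c$ with every $j$ that has $\delta_j>0$. Adding these inequalities gives $\sum_x\langle\phi(f')-\phi(g),g-f'\rangle\ge0$. Strong convexity now forces $g=f'\in\mathcal F|_S$. ∎

## 4 Adequate Score Classes

**Learnable Classes:** Let $K=2$, and let $\mathcal F^\sharp_{\mathcal H}$ be the smallest lift-closed score class containing $\mathcal H$. For an adequate $\mathcal F$, put $\mu=\psi_1(1)/L$. By (1) and adequacy on noise-free distributions, for each $h\in\mathcal H$ and finite $S$ some $f\in\mathcal F$ has $hf\ge\mu$ on $S$.

**Theorem 4.1.** *A binary class $\mathcal H$ has a learnable adequate score class if and only if $s=s(\mathcal H)$ is finite. More precisely:*

1. *The class $\mathcal F^\sharp_{\mathcal H}$ is adequate, and for an absolute constant $C$ and all $\alpha\in(0,1]$,*
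$$\mathrm{fat}_\alpha(\mathcal F^\sharp_{\mathcal H})\le(2s/\alpha)^{C\alpha^{-1}\log(2/\alpha)}.$$
2. *Every adequate $\mathcal F$ has $\mathrm{fat}_{\mu/2}(\mathcal F)\ge s$.*
3. *For each $m$ there is a class with $s\le4m$ for which every adequate $\mathcal F$ has $\mathrm{fat}_{\mu^2/4B}(\mathcal F)\ge m^2$.*

The proof is in Appendix A. Halfplanes have infinite star number, so no learnable convex class is adequate for them, whatever features or kernel it uses.

On the positive side, the theorem supplies a regression oracle for an epoch-based active learner. Logarithmic label complexity is known from [HY15]. The point of the next statement is that labels enter only through convex regression.

**Corollary 1.** *Let $s<\infty$, let the Bayes classifier lie in $\mathcal H$, and let $\mathsf{margin}(\eta)\ge\gamma$. Put $m=\lceil\log_2(1/\epsilon)\rceil$. There is an active learner that uses labels only to minimize empirical surrogate risk over $\mathcal F^\sharp_{\mathcal H}$, makes at most $C(s,\gamma,\Phi)\,m\log(2m/\delta)$ queries, and has excess risk at most $\epsilon$ with probability $1-\delta$.*

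**The Obstacle of Unbounded Depth:** A member of $\mathcal F^\sharp_{\mathcal H}$ is a network of averages and lifts of arbitrary depth, so peeling off layers as in [GRS18] gives no bound. We read the network instead as a stopping game in the sense of Dynkin [Dyn69]. At each point $x$, only the first $O(1/\alpha)$ sign changes along a path matter.

The difficulty is that different points change sign at different times. The star number bounds how many points a small change of hypothesis can flip, and we show that those points can be stopped in advance at little cost. The remaining points flip at a bounded number of times.

**The Disagreement Coefficient:** The label complexity bound of [GASS25] also involves $\theta_{\rm val}$. Let $\overline{\mathcal H}$ consist of all binary classifiers that agree, on each pair of points, with some member of $\mathcal H$. Put $\bar s=s(\overline{\mathcal H})$.

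**Theorem 4.2.** *Every adequate $\mathcal F$ has $\theta_{\rm val}(\mathcal F,\gamma_0)\ge\bar s$ for $\gamma_0<\mu$. Some adequate $\mathcal F$ has $\theta_{\rm val}(\mathcal F,\gamma_0)\le40\bar s/\gamma_0$ for all $\gamma_0\le1$.*

**Proper Classes and Many Labels:** Now let $K$ be arbitrary. Let $\mathcal H_{\mathcal F}$ be the set of classifiers $h$ such that, on each finite set, $h$ is the unique top label of some $f\in\mathcal F$. Call $\mathcal F$ *proper* if $\mathcal H_{\mathcal F}=\mathcal H$. The *plurality vote* of $h_1,h_2,h_3$, with ties going to the first voter, equals $h_2$ where $h_2=h_3$ and equals $h_1$ elsewhere.

**Theorem 4.3.** *For $\mathcal H\subseteq[K]^{\mathcal X}$ closed in the product topology, the following are equivalent:*

1. *Some proper score class is adequate.*
2. *Some proper score class is weakly adequate.*
3. *$\mathcal H$ is closed under plurality vote.*

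Theorems 4.3 and 4.2 are proved in Appendices B and C. Table 1 shows that the three requirements are distinct.

| Hypothesis class | Learnable | Finite $\theta_{\rm val}$ | Proper |
|---|---|---|---|
| Monotone classifiers on a poset of finite width | yes | yes | yes |
| Thresholds on $\mathbb R$, both orientations | yes | no | no |
| At most one positive point, $\mathcal X$ infinite | no | no | yes |
| Affine halfplanes in $\mathbb R^2$ | no | no | no |

*Table 1: Existence of an adequate score class with each property. In the second row $s=2$, but every pair is shattered, so $\bar s=\infty$.*

## 5 Discussion

The sub-population condition can be guaranteed by the design of a learnable score class exactly when the star number is finite. It is essential that one class serve every noise margin. If $\gamma$ is fixed in advance, the closed convex hull of $\gamma\mathcal H$ satisfies Assumption 1 for the squared loss and any binary $\mathcal H$, because $\gamma$ times the Bayes classifier is pointwise optimal in it. Two questions remain open.

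**The Exponent:** In the worst case, the exponent of $s$ in Theorem 4.1 lies between $2$ and $O(\alpha^{-1}\log(2/\alpha))$. We do not know whether it must grow as $\alpha\to0$. We also make no claim about the cost of optimizing over $\mathcal F^\sharp_{\mathcal H}$.

**More Labels:** Proposition 1 and Lemma 1 hold for every $K$, but the stopping argument is binary. We have not characterized the classes with a learnable adequate score class when $K\ge3$.

## A Proof of Main Result (Theorem 4.1)

### A.1 The Upper Bound

Adequacy follows from Proposition 1. For the dimension bound, assume $s<\infty$. For finite $A$ and $G\subseteq[-1,1]^A$, let
$$R(G)=\mathbb E\sup_{g\in G}\sum_{x\in A}\sigma_xg(x),$$
where the $\sigma_x$ are independent uniform signs. We use three standard facts.

- **(R1)** $R$ is unchanged by convex hulls, closures and multiplication by a fixed sign vector. It is additive over Cartesian products.
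- **(R2)** The map $g\mapsto\max(g,\tau)$ does not increase $R$, by contraction [LT91].
- **(R3)** $R(G_1\cup\dots\cup G_N)\le\max_iR(G_i)+\sqrt{2|A|\log N}$, by the bounded differences inequality.

**Trees.** Consider finite rooted trees in which each node $u$ has a hypothesis $h_u\in\mathcal H$ and a dyadic level $\tau_u$. Each internal node has a probability distribution on its children, and leaves have level $1$. Put $X_u=h_u$ at leaves and $X_u=T_{h_u,\tau_u}(\mathbb EX_v)$ elsewhere, where $v$ is a random child. The convex hull of all root values contains $\mathcal H$ and is closed under lifts, so its closure is $\mathcal F^\sharp_{\mathcal H}$.

Fix an integer $J\ge1$ and replace all levels at most $2^{-J}$ by $0$. Since
$$|\max(y,\tau)-\max(y',\tau')|\le\max(|y-y'|,|\tau-\tau'|),$$
every $X_u$ changes by at most $2^{-J}$. From now on the levels are $0<2^{1-J}<\dots<1$, with *indices* $0,\dots,J$.

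**Stopping problems.** Let $Z$ assign a function $Z_u:\mathcal X\to[0,1]$ to each node. Define $(\Gamma Z)_u(x)\in[0,1]$ as the value of the following optimal stopping problem.

A random path descends from $u$. The point $x$ *flips* at the first node $v$ with $h_v(x)\ne h_u(x)$. It may stop at any earlier node and collect that node's level, and it must stop if it reaches a leaf unflipped. If it flips at $v$ before stopping, it collects $-Z_v(x)$.

By backward induction, $Y_u=h_uX_u$ satisfies $\Gamma Y=Y$. Put $Y^0=0$ and $Y^k=\Gamma Y^{k-1}$. Let $G_k$ be the set of all functions $h_uY^k_u$, over all trees and nodes. Note that $Y^k_u$ depends only on the subtree rooted at $u$.

Lemma 2 below gives $|Y^k-Y|\le1/(k+1)$. Combined with Lemma 3, this shows that for every $\xi\in(0,1]$ and every set $S$ of $n$ points,
$$\frac1nR(\mathcal F^\sharp_{\mathcal H}|_S)\le2^{-J}+\frac1{k+1}+k\xi+\frac{(11MsJ)^k}{n^{1/4}},\qquad M=8\Big(\frac{3sJ}\xi\Big)^J.\tag{3}$$
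If $S$ is $\alpha$-shattered, the left side is at least $\alpha$. Take $J=\lceil\log_2(4/\alpha)\rceil$, $k=\lceil4/\alpha\rceil$ and $\xi=\alpha/(4k)$. Then $n\le(4/\alpha)^4(11MsJ)^{4k}$, which proves part 1. ∎

### A.2 Supporting Lemmas

**Lemma 2.** *If $|Z-Z'|\le c$ everywhere, then $|\Gamma Z-\Gamma Z'|\le c/(1+c)$ everywhere. Consequently $|Y^k-Y|\le1/(k+1)$.*

*Proof.* Let $d=(\Gamma Z)_u(x)-(\Gamma Z')_u(x)$. Let $p$ be the probability of flipping before stopping under an optimal rule for $Z$. Using that rule for $Z'$ gives $d\le cp$. Flip payoffs are nonpositive and $\Gamma Z'\ge0$, so also $d\le1-p$. Hence $d\le c/(1+c)$, and the reverse bound is symmetric. Iterating from $c=1$ gives the last claim. ∎

**Lemma 3.** *With $M$ as in (3), every finite set $A$ satisfies*
$$R(G_k|_A)\le k\xi|A|+(11MsJ)^k|A|^{3/4}.$$

*Proof.* We induct on $k$, the case $k=0$ being trivial. Let $a=|A|\ge1$. By Sauer's lemma, $\mathcal H$ has at most $(a+1)^s$ patterns on $A$. Fix one such pattern $e$, and consider trees whose root hypothesis equals $e$ on $A$.

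*Step 1: points that a small change can flip.* For $D\subseteq A$, let $F_D(h)=\{x\in A\setminus D:h(x)\ne e(x)\}$. Let $N_r(D)$ be the union of all sets $F_D(h)$, $h\in\mathcal H$, of size at most $r$.

In a minimal subfamily with this union, each set has a point lying in no other set. These points form a star with center $e$. Hence
$$N_r(D)\text{ is a union of at most }s\text{ sets }F_D(h),\qquad|N_r(D)|\le sr.\tag{4}$$
For $D\subseteq D'$, the definition also gives
$$N_r(D)\setminus D'\subseteq N_r(D')\subseteq N_{r+|D'\setminus D|}(D).\tag{5}$$

*Step 2: forced stops.* Put $q=\xi/(3sJ)\le\frac13$ and $r_j=aq^{J-j}$ for $0\le j\le J$. Number the nodes of a path $t=0,1,\dots$, and let $D_t$ be the set of points of $A$ that have flipped by time $t$.

A node $t$ of index $j$ is a *checkpoint* if it is the first node of index $j$ on its path, or if $|D_t|$ has grown by more than $r_j/2$ since the previous checkpoint of index $j$. A path has at most $1+2a/r_j\le3a/r_j$ checkpoints of index $j$.

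At such a checkpoint we *retire* all points of $N_{r_j}(D_t)$ that were not retired earlier. A retired point must stop there if it has not already stopped. A point is *live* while it has neither flipped nor been retired. These notions depend only on the path so far, and not on any stopping rule.

If $t$ has index $j$ and $t^*\le t$ is the latest checkpoint of that index, then (5) gives
$$N_{r_j/2}(D_t)\subseteq N_{r_j}(D_{t^*}).\tag{6}$$
So no point of $N_{r_0/2}(D_t)$ is live after time $t$. Since $D_{t+1}\setminus D_t=F_{D_t}(h_{t+1})$, a live point can flip at time $t+1$ only if more than $r_0/2$ points flip then.

Call a node *special* if it is a checkpoint or if a live point flips at it. The number of special nodes on a path is at most
$$\sum_{j=0}^J\frac{3a}{r_j}+\frac{2a}{r_0}\le8q^{-J}=M.$$

*Step 3: forced stops cost little.* Call $x$ *harmed* on a path if it is retired at a node $t$ of index $j$ and is still unflipped at a later node $t'$ of index $j'>j$. Let $t^*\le t'$ be the latest checkpoint of index $j'$. By (5), (6) and $r_j\le r_{j'}/2$,
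$$x\in N_{r_j}(D_{t'})\subseteq N_{r_{j'}}(D_{t^*}).$$
Thus $x$ is retired no later than $t^*$, so $t\le t^*\le t'$. Applying (5) again gives
$$x\in N_{r_j}(D_{t^*})\subseteq N_{qr_{j'}}(D_{t^*}).$$
We sum (4) over checkpoints. The number of harmed points on any path is at most
$$\sum_{j'=1}^J\frac{3a}{r_{j'}}\cdot sqr_{j'}=\xi a.$$

Let $\widetilde Y(x)$ be the value at the root of the stopping problem with forced stops. Clearly $\widetilde Y\le Y^k_{\rm root}$. Now let $x$ follow its original optimal rule until it is retired. If it is not harmed, it loses nothing, since later levels are no higher and flip payoffs are nonpositive. If it is harmed, it loses at most $1$. Therefore
$$\sum_{x\in A}|Y^k_{\rm root}(x)-\widetilde Y(x)|\le\xi a.\tag{7}$$

*Step 4: the modified values form a small class.* A *split* of $U\subseteq A$ is a partition $(U_1,U_2,U_3)$ in which $U_1=U\cap F_\emptyset(h)$ for some $h\in\mathcal H$, and $U_2$ is the intersection of $U\setminus U_1$ with a union of at most $s$ sets $F_\emptyset(h')$. There are at most $(a+1)^{s(s+1)}$ splits.

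Let $\mathrm{cl}(G)$ be the smallest convex set that contains $G$ and is closed under $g\mapsto\max(g,\tau)$ for all $J+1$ levels. Define $W_0(U)=\{1\}^U$ and
$$W_i(U)=\mathrm{cl}\Big(\bigcup_{\text{splits},\ \tau}(eG_{k-1})|_{U_1}\times\{\tau\}^{U_2}\times W_{i-1}(U_3)\Big).$$

Suppose the live set on arrival at a node is $U$. The points that flip there, are retired there, and stay live form a split $(U_1,U_2,U_3)$, by (4). Their values on arrival are as follows:

- on $U_1$, the restriction of a member of $eG_{k-1}$;
- on $U_2$, the node's level;
- on $U_3$, the maximum of that level and the average of the children's values, or $1$ at a leaf.

At a non-special node, $U_1=U_2=\emptyset$. By backward induction, the value vector lies in $W_i(U)$ whenever each path from the node has at most $i$ special nodes. In particular $\widetilde Y\in W_{\lfloor M\rfloor}(A)$.

Since $\log(a+1)\le\sqrt a$, the union in the definition of $W_i$ costs at most $3sJa^{3/4}$ by (R3). The operation $\mathrm{cl}$ costs at most $6Ja^{3/4}$ by Lemma 4 below. Unrolling the recursion with (R1),
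$$R(W_{\lfloor M\rfloor}(A))\le\max\sum_{l\le M}R(G_{k-1}|_{A_l})+9MsJa^{3/4},$$
where the maximum is over disjoint sets $A_l\subseteq A$. By the induction hypothesis, the sum is at most
$$(k-1)\xi a+M(11MsJ)^{k-1}a^{3/4}.$$
Finally, (7) adds $\xi a$, and the union over $e$ adds at most $2sa^{3/4}\le MsJa^{3/4}$. The total is at most $k\xi a+(11MsJ)^ka^{3/4}$. ∎

**Lemma 4.** *For nonempty $G\subseteq[-1,1]^U$, we have $R(\mathrm{cl}(G))\le R(G)+6J|U|^{3/4}$.*

*Proof.* Assume $U\ne\emptyset$ and put $b=|U|^{3/4}$. A member of $\mathrm{cl}(G)$ is the value vector of a stopping problem on a finite tree. Some nodes offer a level to all points, and each leaf pays $g(x)$ for some $g\in G$. Fix an optimal rule for each $x$.

Along each path, keep one waiting list per level. A point joins the list of a level when its rule accepts an offer of that level. When a list reaches size at least $b$, *select* the current node and empty that list. Each point joins at most once, so a path has at most $|U|^{1/4}$ selected nodes.

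Now delete all offers at unselected nodes. This can only lower the values. A point can stop when its list is emptied and receive its original payoff. Fewer than $(J+1)b$ points are still waiting at a leaf, and each of them loses at most $2$. So the value vector changes by at most $2(J+1)b$ in $\ell_1$.

The new vector lies in $G^{(d)}$ for $d=\lfloor|U|^{1/4}\rfloor$, where
$$G^{(0)}=\mathrm{conv}\,G,\qquad G^{(i+1)}=\mathrm{conv}\Big(G^{(i)}\cup\bigcup_\tau\max(G^{(i)},\tau)\Big).$$
By (R1)–(R3), each layer adds at most $\sqrt{2|U|\log(J+2)}$. The total increase is at most $\big(\sqrt{2\log(J+2)}+2J+2\big)b\le6Jb$. ∎

### A.3 The Lower Bounds

*Proof of part 2.* Let $S$ be a star with center $h_0$, and choose $f\in\mathcal F$ with $h_0f\ge\mu$ on $S$. Pooling with $h_i$ sets the value at $x_i$ to zero and changes nothing else on $S$. By Lemma 1, $\mathcal F|_S$ contains $f\mathbf 1_E$ for every $E\subseteq S$. So $S$ is $\mu/2$-shattered around $f/2$. ∎

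*Proof of part 3.* Let $\mathcal X$ consist of $m$ ordered blocks of $m$ points each. Let $\mathcal H$ contain all block-constant classifiers. Add every classifier that, for some $i$, is constant on each block before $i$, has exactly one positive point in block $i$, and is positive on all later blocks.

Consider a star with center $h_0$. Suppose that $h_0$ is constant on a block containing at least three star points. A hypothesis that flips just one of them has exactly one positive point in that block. So $h_0$ is negative on the block and positive on all star points in later blocks. There is thus at most one such block. Since $h_0$ is nonconstant on at most one block, $s\le m+m+2m$.

Let $\mathcal F$ be adequate, let $p=\mu/(2B)\le\frac12$, and fix $E\subseteq\mathcal X$. For each $c\in\{\pm\}^m$, choose $f_c\in\mathcal F$, independently of $E$, with sign $c_i$ and magnitude at least $\mu$ on block $i$. For $c$ of length $i-1$, define recursively
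$$f_c=(1-p)f_{c+}+p\,Z_if_{c-},$$
where $Z_i$ sets the points of $E$ in block $i$ to zero.

We claim that each $f_c$ lies in $\mathcal F$, has signs $c$ and magnitude at least $\mu$ on the first $|c|$ blocks, and is nonnegative on the others. Assume this for $f_{c+}$ and $f_{c-}$. Then $Z_if_{c-}$ is obtained from $f_{c-}$ by pooling with the added hypotheses, so it lies in $\mathcal F$ by Lemma 1. On block $i$ we have $f_c\ge(1-p)\mu-pB\ge0$. The conditions on the other blocks are inherited, which proves the claim.

The value $f_\emptyset(x)$ depends on $E$ only through whether $x\in E$, and the two possible values differ by at least $p\mu$. So all $m^2$ points are $p\mu/2$-shattered. ∎

### A.4 Proof of Corollary 1

We use the standard disagreement-based halving scheme. Put $r=1/(8s)$, let $h^*$ be the Bayes classifier, and start from $Q=\mathcal X$.

In each epoch, query labels conditionally on $Q$ and let $\hat f$ be the empirical risk minimizer. By (3), the normalized Rademacher complexity tends to zero uniformly. So symmetrization, contraction and bounded differences make the excess surrogate risk at most $r\gamma^2/(32L)$ after $C(s,\gamma,\Phi)\log(2m/\delta)$ queries, with failure probability $\delta/(2m)$. Proposition 1, applied with $\gamma/2$, then gives $\mathbb P[h_{\hat f}\ne h^*\mid Q]\le r$.

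Using unlabeled data, estimate $\mathbb P[h\ne h_{\hat f}\mid Q]$ to within $r$ for all $h\in\mathcal H$. This is possible because the VC dimension is finite. Keep the hypotheses whose estimate is at most $2r$. They include $h^*$ and lie within $4r$ of it.

By [HY15], the disagreement region of a ball of radius $\rho$ has mass at most $s\rho$. So the kept hypotheses disagree on at most half of $Q$. Predict their common label on the rest of $Q$, and continue on the part where they disagree. After $m$ epochs, $\mathbb P[Q]\le\epsilon$. We stop earlier if an unlabeled estimate of $\mathbb P[Q]$, accurate to $\epsilon/4$, is at most $3\epsilon/4$. The unlabeled estimates are given total failure probability $\delta/2$. ∎

## B Proper Classes (Theorem 4.3)

Statement 1 implies statement 2 by (1).

### B.1 Necessity of Plurality Closure

Pooling $P_c=T_{c,0}$ replaces $v_c$ and all scores above $\lambda$ by their mean, which is $\lambda$. The top labels of $P_cv$ are $c$ and those $j$ with $v_j\ge\lambda$. If $c$ is not top in $v$, then $v_c<\lambda<\max_jv_j$. Together with the continuity of $\lambda$, this gives three facts.

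- **(a)** Top labels of $v$ remain top in $P_cv$.
- **(b)** If $v$ has a unique top label, $b\ne c$ and $v_b\le v_c$, then $b$ is not top in $P_cv$.
- **(c)** If $a$ is top in $v$ and $c$ is not, then $a$ is top in $P_cv'$ for all $v'$ near $v$.

Assume statement 2. Fix $h_1,h_2,h_3\in\mathcal H$ and a finite set $S$, and let $A=\{x\in S:h_2(x)=h_3(x)\}$. Choose $f_i\in\mathcal F|_S$ with unique top label $h_i$. By Lemma 1, $\mathcal F|_S$ contains
$$g=\tfrac12(P_{h_2}f_1+P_{h_3}f_1)\qquad\text{and}\qquad g_t=P_{h_3}P_{h_2}\big((1-t)g+tf_2\big).$$
In $g$, the label $h_1$ is top everywhere by (a), and $h_2$ is top on $A$. At each point outside $A$, at least one of $h_2,h_3$ is not top in $g$, by (b).

On $A$, the unique top label of $g_t$ is $h_2$ for $t>0$. Outside $A$, we claim that $h_1$ is top in $g_t$ for small $t$. If $h_2(x)$ is not top in $g(x)$, apply (c) and then (a). Otherwise $P_{h_2}$ fixes $g(x)$ and $h_3(x)$ is not top there, so continuity and (c) apply.

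Mixing $g_t$ with a small multiple of $f_1$ gives a function whose unique top label is $h_2$ on $A$ and $h_1$ elsewhere. Since $S$ was arbitrary, the plurality vote lies in $\mathcal H_{\mathcal F}=\mathcal H$. ∎

### B.2 Sufficiency

Assume statement 3, and let $D_x=\{h(x):h\in\mathcal H\}$. Our plurality vote is known as the dual discriminator. The following description of the classes it preserves is known [BP75, CCJ94], and the same operation governs $k$-submodular relaxations [HI16]. We include a proof.

**Lemma 5.** *A classifier lies in $\mathcal H$ if it satisfies every constraint of the following forms that holds throughout $\mathcal H$:*

- *$h(x)\in D_x$;*
- *$h(x')=\pi(h(x))$, for a bijection $\pi:D_x\to D_{x'}$;*
- *"$h(x)=a$ or $h(x')=b$".*

*Proof.* Fix $x\neq x'$. Call $a\in D_x$ and $b\in D_{x'}$ *partners* if some member of $\mathcal H$ takes these values. The vote of $(a'',b'')$, $(a,b)$ and $(a,b')$ with $b\ne b'$ is $(a,b'')$. So a label with two partners is a partner of every label on the other side.

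Suppose that $a,b$ are not partners and that partnership is not a bijection. Then $a$ has a unique partner $b_0\neq b$, and $b$ has a unique partner $a_0\neq a$. Some label has two partners, say a label in $D_x$. It is a partner of $b$, so it is $a_0$. Then $b_0$ has the partners $a$ and $a_0$, hence all of $D_x$. Each $a'\ne a_0$ fails to be a partner of $b$, so its only partner is $b_0$. Thus "$h(x)=a_0$ or $h(x')=b_0$" holds on $\mathcal H$ and excludes $(a,b)$.

A classifier satisfying the constraints therefore agrees with a member of $\mathcal H$ on each pair. For a larger finite set, induction gives three members that each agree with it except possibly at one point, these three points being distinct. Their vote agrees with it on the whole set. Closedness of $\mathcal H$ finishes the proof. ∎

Define the concave function
$$\rho_a(v)=\min_{\emptyset\ne I\subseteq[K]\setminus\{a\}}\ \sum_{j\in I}(v_a-v_j).$$
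It equals the lead of $a$ if $a$ is top, and $-\sum_j(v_j-v_a)_+<0$ otherwise. Let $\mathcal F_{\mathcal H}$ consist of all $f:\mathcal X\to\Delta^K$ that satisfy the counterparts of the constraints in Lemma 5:
$$\mathrm{supp}f(x)\subseteq D_x,\qquad f(x')_{\pi(a)}=f(x)_a,\qquad\rho_a(f(x))+\rho_b(f(x'))\ge0.$$
This class is closed and convex, and it contains $x\mapsto\mathbf e_{h(x)}$ for each $h\in\mathcal H$. Unique top labels of its members satisfy the constraints of Lemma 5. Hence $\mathcal F_{\mathcal H}$ is proper.

By Proposition 1, it remains to show that $\mathcal F_{\mathcal H}$ is lift-closed. A lift by $h\in\mathcal H$ preserves the first two kinds of constraint, because it raises only the coordinate $h(x)$ and commutes with relabeling. For the third kind, let $w=T_{c,\tau}v$. We claim that
$$\rho_c(w)=\max(\rho_c(v),\tau),\qquad\rho_a(w)\ge\min(\rho_a(v),-\tau)\quad(a\ne c).$$
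The first identity is immediate. For the second, if $v_a\ge\lambda$ then $\rho_a(w)=-\tau$. If $v_a<\lambda$, then $w_a=v_a$, while the altered coordinates keep their sum and end above $v_a$. Hence $\sum_j(w_j-w_a)_+\le\sum_j(v_j-v_a)_+$, and so $\rho_a(w)\ge\min(\rho_a(v),0)$.

Now take a constraint of the third kind, and suppose by symmetry that $h(x')=b$. After lifting, its left side is at least
$$\min\big(\rho_a(f(x)),-\tau\big)+\max\big(\rho_b(f(x')),\tau\big)\ge0.\qquad∎$$

## C The Disagreement Coefficient (Theorem 4.2)

*Lower bound.* Let $S$ be a star of $\overline{\mathcal H}$ with center $h_0$ and $N\ge2$ points. For $i\ne j$, there are members of $\mathcal H$ that agree with $h_0$ at $x_i$ and take either label at $x_j$. Start from $f\in\mathcal F$ with $h_0(x_i)f(x_i)\ge\mu$, and pool with all of these members. The result vanishes on $S\setminus\{x_i\}$ and is unchanged at $x_i$. One more pooling, with a hypothesis that differs from $h_0$ at $x_i$, gives the zero function on $S$.

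By Lemma 1 and convexity, $\mathcal F|_S$ contains $0$ and $\mu h_0(x_i)\mathbf 1_{\{x_i\}}$ for every $i$. In Definition 2.4, take the uniform marginal on $S$, $f^*|_S=0$, $\varepsilon=\mu/\sqrt N$ and $\gamma\uparrow\mu$. This gives $\theta_{\rm val}\ge N$.

*Upper bound.* Assume $\bar s<\infty$. On two points, the majority of three binary patterns is one of them. So $\overline{\mathcal H}$ is closed under majority, and $\mathcal F_{\overline{\mathcal H}}$ is adequate for $\mathcal H$ by Appendix B.2.

Fix $h_0\in\mathcal H$, and say that $h$ flips $x$ if $h(x)\ne h_0(x)$. Write $x\preceq x'$ if every $h\in\overline{\mathcal H}$ that flips $x'$ also flips $x$. The majority of $h_0,h,h'$ flips exactly the points flipped by both $h$ and $h'$. So every finite antichain with at least two points is a star. By Dilworth's theorem, $\mathcal X$ is a union of $\bar s$ chains. Constraints of the third kind make $h_0f$ nondecreasing along each chain, for every $f\in\mathcal F_{\overline{\mathcal H}}$.

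Fix $f^*$, $\gamma>\gamma_0$ and $\varepsilon$. Divide each chain into at most $4/\gamma+1$ cells, on each of which $h_0f^*$ varies by at most $\gamma/2$. Suppose that $\|f-f^*\|_{L_2}\le\varepsilon$ and $h_0(f-f^*)>\gamma$ at $x$. Then $h_0(f-f^*)>\gamma/2$ at every $x'\succeq x$ in the cell of $x$, so these points have mass at most $4\varepsilon^2/\gamma^2$.

Within a cell these upper sets are nested, so the set of all such $x$ obeys the same bound. Downward deviations are symmetric. Summing over cells gives
$$\theta_{\rm val}(\mathcal F_{\overline{\mathcal H}},\gamma_0)\le8\bar s\,(4/\gamma_0+1)\le40\bar s/\gamma_0.\qquad∎$$
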